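# Logarithmically slow training in the deep limit of ResNets with constant weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that continuous stochastic gradient descent for a ReLU Neural ODE with weight decay can approach its equilibrium as slowly as a negative power of $\log t$. For every dimension $d\ge 2$ and width $w\ge5$ we construct finitely many inputs for which this happens, whatever the labels, the noise level and the strength of the weight decay. The logarithmic rate is the worst possible, and in dimension one the convergence is exponential. The example shows that the strong penalization, or the truncation, in the theory of Avelin and Nyström cannot be dispensed with: the growth needed to guarantee a spectral gap is $\exp(c\|\theta\|^2)$. The proof uses data placed on a separatrix to freeze the shape of the vector field.

*2020 MSC:* 68T07, 60J60, 35Q84, 34C37.

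## 1. Introduction

### ResNets with constant weights and Neural ODEs

Consider the residual block of width $w$,
$$
f_\theta(X)=K^{(1)}\sigma(K^{(2)}X+b^{(2)})+b^{(1)},\qquad X\in\mathbb R^d, \tag{1.1}
$$
where $\theta\in\mathbb R^m$, $m=(2d+1)w+d$, collects all weights and biases. Unless stated otherwise, $\sigma(t)=\max\{t,0\}$. The ResNet with $N$ identical layers is the $N$-fold iterate $\Phi^{(N)}_\theta$ of $X\mapsto X+f_\theta(X)/N$. Its deep limit $\Phi_\theta^{(\infty)}$ is the time-one map of the Neural ODE $\dot X=f_\theta(X)$, see [5].

### Stochastic gradient descent and its equilibrium

Given inputs $X_i$ and labels $Y_i$ in $\mathbb R^d$, the risk and the penalized risk are
$$
\hat{\mathcal R}^{(N)}(\theta)=\frac1n\sum_{i=1}^n\|Y_i-\Phi^{(N)}_\theta(X_i)\|^2,\qquad \mathcal R^{(N)}=\hat{\mathcal R}^{(N)}+\gamma H .
$$
Avelin and Nyström [1] model training by a diffusion, which for isotropic noise reads
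$$
d\theta_t=-\nabla\mathcal R^{(N)}(\theta_t)\,dt+\sqrt{2/\beta}\,dW_t. \tag{1.2}
$$
They prove convergence as $N\to\infty$ in two situations. In [1, Theorem 2.5], $H$ grows so fast that it convexifies the risk outside a ball. In [1, Theorem 2.7], $H$ is quadratic, but the weights are truncated before they enter the network.

In both cases the Gibbs measure satisfies a logarithmic Sobolev inequality. Hence the law of $\theta_t$ tends to equilibrium exponentially fast, which [1, Section 8] suggests as a reason for the success of stochastic gradient descent. The experiments in [1], however, use ReLU blocks and ordinary weight decay without truncation. We ask how much of the exponential convergence survives in that setting.

### Novelty and significance

Later work on the deep limit of training has treated layer-dependent weights [10] and obtained sharp error bounds for finitely many gradient steps [4, 6]. Functional inequalities for Gibbs measures of learning problems have been established under smoothness and dissipativity assumptions [13] and for two-layer networks with enough weight decay [9], and have been studied for wide Bayesian networks [16]. The closest negative result known to us is that of Bandeira, Maillard, Nickl and Wang [3]. They construct regression problems with Gaussian priors for which sampling becomes exponentially slow as the dimension grows.

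We show that a single network of fixed size, with fixed finite data and Gaussian weight decay, can have no spectral gap at any temperature. We also determine the worst rate of convergence and the size of the penalization that repairs it. To our knowledge, none of this was known for Neural ODEs.

The difficulty is that all weights are trained, so a trap needs walls in every direction. We use a planar ReLU field $F$ with two features.

- One orbit makes exponentially large excursions and returns after each. The risk therefore has deep wells along the ray of fields $sF$, $s>0$.
- The stable curve of a saddle determines $F$, to first order, up to a scalar factor. If the field leaves the ray, some input placed on this curve is carried exponentially far away.

Several ingredients are classical. The first orbit is a version of Bowen's attracting heteroclinic cycle [15], with vertices at infinity. We measure the displacement of the stable curve by Melnikov's integral [11]. That basin boundaries cause steep walls in the loss of a recurrent network was observed in [12]. The upper bounds use standard arguments from [2, 8, 14]. The new part is the construction of closed traps in the full parameter space.

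### Overview of the paper

Section 2 contains the statements. Section 3 studies the planar field, and Section 4 builds the traps. Section 5 records two estimates for the Fokker–Planck equation. The theorems are proved in Section 6, and Section 7 discusses their limitations.

## 2. Statement of main results

Throughout, $N\in\mathbb Z_+\cup\{\infty\}$ and $\beta,\gamma>0$. The penalization $H$ is non-negative and locally Lipschitz, and $H(\theta)\ge c\|\theta\|-C$ for some $c,C>0$. Let $\pi=Z^{-1}e^{-\beta\mathcal R^{(N)}}$ denote both the Gibbs measure and its density. The Dirichlet form and the spectral gap are
$$
\mathcal E(\varphi)=\frac1\beta\int\|\nabla\varphi\|^2d\pi,\qquad \lambda=\inf_\varphi\frac{\mathcal E(\varphi)}{\operatorname{Var}_\pi\varphi},
$$
where $\varphi$ ranges over non-constant bounded Lipschitz functions. A logarithmic Sobolev inequality implies $\lambda>0$.

We fix a bounded, compactly supported probability density $p_0$. As in [1, Section 4.2], the density $p_t$ of (1.2) is described by letting $\tilde p_t=p_t/\pi$ evolve under the symmetric Markov semigroup of $\mathcal E$. This description also applies to locally Lipschitz risks, see [7].

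**Theorem 2.1.** *Let $d\ge2$, $w\ge5$ and $n\ge(d-1)(4w+1)+1$. There are points $X_1^*,\dots,X_n^*\in\mathbb R^d$, and constants $a,A>0$ depending only on $d,w$, with the following property. Let $H(\theta)=\|\theta\|^2$, let the labels be arbitrary, and put*
$$
\epsilon=N^{-1}+\max_i\|X_i-X_i^*\|.
$$
*If $\epsilon\le\epsilon_0$, then $\lambda\le\exp(-\epsilon^{-a})$ and*
$$
\|p_t-\pi\|_1\ge(\log t)^{-A(1+\beta\gamma)}\qquad\text{for }t_0\le t\le\exp(\epsilon^{-a}). \tag{2.1}
$$
*Here $\epsilon_0,t_0>0$ depend on $d,w,n,\beta,\gamma,p_0$ and a bound for the labels. In particular, for the Neural ODE with inputs $X_i^*$, we have $\lambda=0$, and (2.1) holds for all $t\ge t_0$.*

With the inputs $X_i^*$, the ResNet of large depth $N$ thus has relaxation time $1/\lambda\ge\exp(N^a)$. For the planar block of width 16 in [1, Section 7], 66 inputs suffice. The points $X_i^*$ are special, but the allowance for $\epsilon>0$ makes the logarithmic rate visible for random data as well.

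**Corollary 2.2.** *Let $d,w,n,H$ be as above and let $N=\infty$. Let the $X_i$ be independent standard Gaussian vectors, and let $Y_i=g(X_i)$ with $g$ continuous. Then there is $C$ such that $\mathbb E\|p_t-\pi\|_1\ge(\log t)^{-C}$ for all large $t$.*

Both the form of (2.1) and the restriction $d\geq2$ are optimal.

**Theorem 2.3.** *Let $H(\theta)=\|\theta\|^2$, and let $d,w$ and the data be arbitrary.*

*(a) There is $C$, independent of $N$, such that $\|p_t-\pi\|_1\le C(\log t)^{-\beta\gamma/16}$ for $t\ge3$.*

*(b) If $d=1$ and $N=\infty$, then $\lambda>0$.*

We next quantify the two remedies used in [1]. A truncation is a map $T_\Lambda:\mathbb R^m\to\overline{B(0,2\Lambda)}$ which is the identity on $B(0,\Lambda)$ and is Lipschitz, uniformly in $\Lambda$.

**Theorem 2.4.** *Take the inputs $X_i^*$ and the constant $a$ of Theorem 2.1, arbitrary labels, and $N=\infty$.*

*(a) If $H(\theta)\le C\exp(a\|\theta\|^2)$, then $\lambda=0$.*

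*(b) If $H(\theta)=\exp(2\|\theta\|^2)$, then $\lambda>0$. This holds for all data, uniformly in $N$.*

*(c) For large $\Lambda$, the gap $\lambda_\Lambda$ for the risk $\hat{\mathcal R}^{(\infty)}\circ T_\Lambda+\gamma\|\theta\|^2$ satisfies*
$$
\exp(-e^{9\Lambda^2})\le\lambda_\Lambda\le\exp(-e^{a\Lambda^2}).
$$

Finally, the loss of the gap is not caused by the corner of the ReLU.

**Theorem 2.5.** *Let $\sigma\in C^\infty(\mathbb R)$ satisfy $0\le\sigma'\le1$ and $\sigma(t)=\max\{t,0\}$ for $|t|\ge1$. Let $d\ge2$, $w\ge5$ and $N=\infty$. There are finitely many inputs and $a>0$ such that, for all labels and all $\beta,\gamma$, we have $\lambda=0$ whenever $H(\theta)\le Ce^{a\|\theta\|}$. If $H(\theta)=\|\theta\|^2$, then*
$$
\|p_t-\pi\|_1\ge\exp\big(-C(\log\log t)^2\big)\qquad\text{for all large }t.
$$

**Remark 2.6.** These smooth blocks satisfy the estimates defining the class $\mathcal A_+(g)$ of [1], with $g$ a polynomial, once $\|x\|$ is read as $1+\|x\|$ to accommodate biases. Thus the penalization in [1, Theorem 2.5] cannot in general have subexponential growth.

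## 3. A planar vector field

We write $P=(x,y)$, and $c,C$ denote positive constants which may change from line to line. Define $F=\sum_{j=1}^w u_j\sigma(\ell_j)$ by the following table.

| $j$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6\le j\le w$ |
|---|---|---|---|---|---|---|
| $\ell_j$ | $1+x$ | $1-x$ | $y$ | $-2-x$ | $2-y$ | $5-j-y$ |
| $u_j$ | $(5,6)$ | $(5,-6)$ | $(-1,0)$ | $(-1,3)$ | $-133(1,1)$ | $-(1,1)$ |

The line $\ell_j=0$ is called kink $j$. The kinks divide the plane into cells on which $F$ is affine. We label a cell by the set of $j$ for which $\ell_j>0$.

### 3.1. An orbit with growing excursions

Put $\xi=1+|x|$ and $q=y-3\xi$. In the half-plane $y\ge2$, the equation $\dot P=F(P)$ becomes
$$
\begin{aligned}
\dot\xi&=2\xi-q,&\dot q&=3q&&(x\ge1),\\
\dot x&=10-y,&\dot y&=12x&&(|x|\le1),\\
\dot\xi&=-2\xi+q+\sigma(\xi-3),\quad&\dot q&=-3q\quad&&(x\le-1).
\end{aligned} \tag{3.1}
$$
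In this half-plane $\partial_yF=(-1,0)$, and $\partial_xF$ is one of $(5,6)$, $(0,12)$, $(-5,6)$, $(-4,3)$. So $F$ is 12-Lipschitz there. In the middle strip, $12x^2+(y-10)^2$ is conserved.

**Lemma 3.1.** *There is an orbit $O(t)$, $t\geq0$, in $\{y>4\}$ with $\|O(t)\|\le Ce^{12t}$, and there are times $S_k,\tau_k\to\infty$, such that $S_{k+1}/S_k\to4$, $\tau_k/S_k\to2$, and*
$$
\|O(\tau_k)\|\le C,\qquad \|O(t)\|\ge e^{S_k/2}\quad\text{for }|t-S_k|\le1 .
$$

*Proof.* Start at $x=3/2$ with $q=e^{-T}$, where $T$ is large. By (3.1),
$$
q=e^{3t-T},\qquad \xi=(5/2+e^{-T})e^{2t}-e^{3t-T}.
$$
The orbit returns to $x=3/2$ at time $T+O(1)$, with $y\asymp e^{2T}$. For bounded $x$ we have $\dot x=-y+O(1)$ and $\dot y=O(1)$. Hence it reaches $x=-3$ after a further time $o(1)$, with $q=q_0\asymp e^{2T}$. Measuring time from that moment,
$$
q=q_0e^{-3t},\qquad \xi+3=(7+q_0/2)e^{-t}-(q_0/2)e^{-3t}.
$$
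Thus it is back at $x=-3$ after time $2T+O(1)$, with $q\asymp e^{-4T}$. It then reaches $x=-3/2$ in bounded time, still with $q\asymp e^{-4T}$.

The orbit through $x=-3/2$, $q=0$ passes through $(-1,6)$ and meets $x=0$ transversally. Its lowest height on the way is $10-\sqrt{28}>4.7$. Nearby orbits also meet $x=0$ in bounded time while staying above $y=4$. In the strip $|x|\le3/2$ the equation is invariant under $(x,t)\mapsto(-x,-t)$. Our orbit therefore arrives at $x=3/2$ with the same value of $q$ as it had at $x=-3/2$.

We have described a loop of duration $3T+O(1)$ which replaces $T$ by $4T+O(1)$. Iterate it, obtaining $T_{k+1}=4T_k+O(1)$. Summing the durations shows that loop $k$ starts at time $T_k+O(k)$. It reaches height $\asymp e^{2T_k}$ at a time $S_k=2T_k+O(k)$ and ends at $\tau_k=4T_k+O(k)$. The remaining bounds follow from the Lipschitz estimate and $F(0,10)=0$, after discarding finitely many $k$. ∎

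### 3.2. The saddle and its unstable curve

In the cell $|x|<1$, $0<y<2$,
$$
F=(132y-256,\ 12x+133y-266).
$$
There is a saddle at $P_*=(133/198,\,64/33)$. Its eigenvalues are $144$ and $-11$, with eigenvectors $(11,12)$ and $(12,-1)$. Define
$$
\begin{aligned}
\Omega_+&=\{x\ge1,\ 2\le y\le\tfrac52(1+x)\},&\psi_+&=1+x,\\
\Omega_-&=\{x\le1,\ y\le1\},&\psi_-&=4-x-2y.
\end{aligned}
$$
Note that $\psi_\pm\asymp1+\|P\|$ on $\Omega_\pm$.

**Lemma 3.2.** *In $\Omega_\pm$ we have $F\cdot\nabla\psi_\pm\ge2\psi_\pm+1$. On each side of $\Omega_\pm$, the inward normal component of $F$ is at least $c\psi_\pm$. Each branch of the unstable curve of $P_*$ enters the interior of $\Omega_+$ or $\Omega_-$.*

*Proof.* In $\Omega_+$ we have $\dot x=5\xi-y\ge5\xi/2$ and $\dot y=6\xi$. On the upper side, $\frac52\dot x-\dot y=\xi/4$. In $\Omega_-$,
$$
F\cdot\nabla\psi_-\ge-34+2(1-x)+399(2-y)\ge2\psi_-+1.
$$
On its side $y=1$ we have $\dot y\le-121-3(1-x)$, and on its side $x=1$ we have $\dot x\le-123(2-y)$.

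The lower unstable branch runs straight into $\Omega_-$ through $(-25/132,1)$. The upper branch runs straight to $(8/11,2)$. It then follows an ellipse and crosses $x=1$ at a height between 2 and 3. ∎

### 3.3. Rigidity of the stable curve

**Lemma 3.3.** *Followed backwards from $P_*$, one stable branch crosses kink 5 and visits the cells*
$$
\{1,2,3\},\quad\{2,3\},\quad\{2,3,4\}. \tag{3.2}
$$
*The other crosses kink 2 and visits*
$$
\{1,3,5\},\quad\{1,5\},\quad\{1,5,6\},\ \dots,\ \{1,5,6,\dots,w\}, \tag{3.3}
$$
*where the list ends at $\{1,5\}$ if $w=5$. Each kink $j$ is crossed once, transversally, at a point which lies on no other kink and where $\det(F,u_j)\ne0$. In each listed cell the arc has non-zero curvature, and the eigenvalues of $DF$ are non-zero with ratio outside $\{1/2,1,2\}$.*

*Proof.* The left branch meets $y=2$ at $x=-1/18$, where $F=(8,-2/3)$. Backwards, it follows an ellipse, in a cell with eigenvalues $\pm i\sqrt{12}$. It reaches $x=-1$ at height $10-\sqrt{52+1/27}\in(2,3)$, where $F=(10-y,-12)$ is not parallel to $u_1$.

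From then on $q<0$, and by (3.1) both $\xi$ and $y$ increase to infinity in backward time. In the cell $\{2,3\}$, the functions $q$ and $\xi+q$ are eigencoordinates, with eigenvalues $-3$ and $-2$. Neither vanishes at the entry point. In the cell $\{2,3,4\}$, the eigencoordinates are $q$ and $2\xi+6+q$, with eigenvalues $-3$ and $-1$. At entry the second equals $y+3>0$. Hence both arcs have non-zero curvature. At kink 4 we have $u_4\cdot\nabla q=0\ne F\cdot\nabla q$, so $\det(F,u_4)\neq0$.

The right branch $\Gamma$ meets $x=1$ at $y=413/216$, with velocity a positive multiple of $(-12,1)$. In the region $x>1$, $y<2$, the Jacobian is
$$
\begin{pmatrix}5&132\\6&133\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}5&b\\6&b\end{pmatrix},\quad b\ge133 .
$$
The determinants are negative, so the eigenvalues have opposite signs. The off-diagonal entries are positive, so the linear equation for $\dot\Gamma$ preserves the quadrants $\pm[0,\infty)^2$ in forward time. Therefore $\dot x<0<\dot y$ at all earlier times, and the branch stays in this region.

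Since $\dot y-\dot x=\xi+\sigma(y)\ge2$, we have $x-y\to\infty$ backwards. Also $\dot x<0$ implies $x\le C(1+|y|)$. Thus $y\to-\infty$, which gives (3.3).

Inside a cell, $\det(\dot\Gamma,\ddot\Gamma)$ is a constant multiple of $e^{t\operatorname{tr}DF}$. At kink $j$ it jumps, in forward time, by $|\nabla\ell_j\cdot\dot\Gamma|\det(\dot\Gamma,u_j)$. This jump is positive for $j=2$, because $\det((-12,1),u_2)=67$. It is positive for $j=3$ and $j\ge6$, because $\dot x<0<\dot y$. As $\det(\dot\Gamma,\ddot\Gamma)$ vanishes in the cell of the saddle, it is negative in all the cells (3.3). ∎

A variation $\eta$ of the weights consists of vectors $u_j',b'\in\mathbb R^2$ and affine functions $\ell_j'$. The corresponding variation of $F$ is
$$
\Delta_\eta=b'+\sum_j\big(u_j'\sigma(\ell_j)+u_j\sigma'(\ell_j)\ell_j'\big).
$$

**Lemma 3.4.** *If $\Delta_\eta$ is parallel to $F$ almost everywhere on the stable curve, then there are real numbers $c_0,\dots,c_w$ such that*
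$$
b'=0,\qquad \ell_j'=c_j\ell_j,\qquad u_j'=(c_0-c_j)u_j. \tag{3.4}
$$

*Proof.* Fix a cell $J$ from (3.2) or (3.3). In suitable affine coordinates, possibly complex, $F=(\mu_1z_1,\mu_2z_2)$ and $\Delta_\eta=(B_1,B_2)$ with $B_i$ affine. Since the arc is curved, $z_1z_2\ne0$ on it. By the condition on the eigenvalues, $z_1,z_2,z_1^2,z_1z_2,z_2^2$ are exponentials with distinct exponents along the arc. The relation $\mu_2z_2B_1=\mu_1z_1B_2$ is therefore a polynomial identity, and so $\Delta_\eta$ is a constant multiple of $F$ in the cell. Writing $G_j=u_j'\ell_j+u_j\ell_j'$, we obtain an identity of affine maps,
$$
b'+\sum_{j\in J}G_j=c_J\sum_{j\in J}u_j\ell_j. \tag{3.5}
$$

Subtract these identities for consecutive cells $J,J'$, separated by kink $j$, and evaluate at the crossing point. This shows that $(c_J-c_{J'})F$ is parallel to $u_j$, so $c_J=c_{J'}$. Let $c_0$ be the common value along (3.3). After replacing each $u'_j$ by $u_j'-c_0u_j$, we may assume $c_0=0$. Then
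$$
G_3=0,\qquad G_j=0\quad(j\ge6),\qquad b'+G_1+G_5=0 .
$$

Let $c'$ be the common value along (3.2). Differentiating (3.5) in $y$ for $J=\{2,3\}$ gives $u_2\,\partial_y\ell_2'=c'u_3$, so $c'=0$. Hence $G_1=G_4=0$ and $G_2=G_5=-b'$. On kink $j$, the field $G_j$ is parallel to $u_j$. As $u_2$ and $u_5$ are independent, $b'=0$. Thus every $G_j$ vanishes, which forces $\ell_j'=c_j\ell_j$ and $u_j'=-c_ju_j$. ∎

Let $\mathcal V$ be the space of variations with $u_3'\perp u_3$ and $\nabla\ell_j'\perp\nabla\ell_j$ for all $j$. It has dimension $4w+1$ and contains no non-zero variation of the form (3.4).

For an orbit $\Gamma(t)$, $t\ge0$, on a stable branch, let $\nu$ solve $\dot\nu=-DF(\Gamma)^T\nu$ with $\nu(t)=e^{-144t}(1,12)$ for large $t$. The product $\nu\cdot\dot\Gamma$ is constant and vanishes for large $t$, so $\nu$ is a non-zero normal to $\Gamma$. Put
$$
M_\Gamma(\eta)=\int_0^\infty\nu(t)\cdot\Delta_\eta(\Gamma(t))\,dt .
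$$

**Lemma 3.5.** *There are $4w+1$ such orbits $\Gamma_i$ for which $\max_i|M_{\Gamma_i}(\eta)|\ge c\|\eta\|$ on $\mathcal V$.*

*Proof.* Suppose $M_\Gamma(\eta)=0$ for every $\Gamma$. Moving the starting point shows that all the tail integrals $\int_\tau^\infty\nu\cdot\Delta_\eta(\Gamma)\,dt$ vanish. Hence $\Delta_\eta$ is tangent to both branches almost everywhere, and $\eta=0$ by Lemma 3.4. The functionals $M_\Gamma$ thus span the dual of $\mathcal V$, and we select a basis. ∎

## 4. The Neural ODE: construction of traps

We begin with a bound that holds for all data.

**Lemma 4.1.** *If $\sigma$ is 1-Lipschitz, then $\hat{\mathcal R}^{(N)}$ is locally Lipschitz and*
$$
\hat{\mathcal R}^{(N)}+\|\nabla\hat{\mathcal R}^{(N)}\|\le Ce^{2\|\theta\|^2}\quad\text{a.e.},
$$
*uniformly in $N$ and for data in a bounded set.*

*Proof.* The field $f_\theta$ has Lipschitz constant at most $\|\theta\|^2/2$, and $\|f_\theta(0)\|\le C(1+\|\theta\|^2)$. Its local Lipschitz constant in $\theta$ is at most $C(1+\|\theta\|)(1+\|X\|)$. Apply Grönwall's lemma, in discrete or continuous form. Up to polynomial factors in $\|\theta\|$, the states are bounded by $e^{\|\theta\|^2/2}$ and their local Lipschitz constants in $\theta$ by $e^{\|\theta\|^2}$. The claim follows. ∎

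### 4.1. The inputs and their trajectories

Write $X=(P,z)\in\mathbb R^2\times\mathbb R^{d-2}$. The inputs $X_i^*$ are
$$
(O(0),0)\quad\text{and}\quad(\Gamma_i(0),z_0),\qquad 1\le i\le4w+1,\quad z_0\in\{0,e_1,\dots,e_{d-2}\}, \tag{4.1}
$$
with repetitions if $n$ is larger than their number.

Write $f_\theta=\sum_jU_j\sigma(L_j)+b^{(1)}$, with $U_j\in\mathbb R^d$ and $L_j$ affine. We introduce coordinates $(s,r,\eta,\kappa,v)$, with $s,r_j>0$, $\eta\in\mathcal V$ and $\kappa_j,v_j\in\mathbb R^{d-2}$, by
$$
L_j=r_j(\ell_j+\ell_j'+\kappa_j\cdot z),\qquad U_j=\frac{s}{r_j}(u_j+u_j',\,v_j),\qquad b^{(1)}=s(b',v_0). \tag{4.2}
$$
Then $r_j=\nabla_PL_j\cdot\nabla\ell_j$ and $s=r_3\,U_3\cdot(u_3,0)$. The other coordinates are polynomials in $\theta$ divided by $r_j$ or by $s$. So (4.2) is a chart for the open set $\{s>0,\ r_1,\dots,r_w>0\}\subset\mathbb R^m$. In this chart, $\Phi_\theta^{(\infty)}$ is the time-$s$ map of
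$$
\begin{aligned}
\dot P&=b'+\sum_j(u_j+u_j')\,\sigma\big(\ell_j(P)+\ell_j'(P)+\kappa_j\cdot z\big),\\
\dot z&=v_0+\sum_jv_j\,\sigma\big(\ell_j(P)+\ell_j'(P)+\kappa_j\cdot z\big).
\end{aligned} \tag{4.3}
$$

**Lemma 4.2.** *Let $S$ be large, put $\delta=e^{-65S}$, and assume $\|(\eta,\kappa)\|\le\delta$ and $\|v\|\le e^S$.*

*(a) The solution of (4.3) starting at $(O(0),0)$ satisfies $\|P(t)-O(t)\|\le1$ for $0\le t\le5S$.*

*(b) If $\|(\eta,\kappa)\|\ge\delta/2$, then the solution starting at one of the points $(\Gamma_i(0),z_0)$ satisfies $\|P(t)\|\ge ce^{S/2}$ for $S\le t\le5S$.*

*Proof.* Put $\rho=Se^S\delta$ and $\bar P(t)=1+\sup_{[0,t]}\|P\|$. From $\|\dot z\|\le Ce^S(1+\|P\|+\delta\|z\|)$ and Grönwall's lemma, $\|z(t)\|\le CSe^S\bar P(t)$ for $t\le5S$. Consequently,
$$
\|\dot P-F(P)\|\le C\rho\,\bar P(t),\qquad t\le5S. \tag{4.4}
$$

As long as $\|P-O\|\le1$, both points lie in $\{y\ge3\}$ and $\bar P\le Ce^{12t}$. Hence $\|P-O\|\le C\rho te^{12t}\le CS^2e^{-4S}$. This proves (a). We prove (b) in three steps.

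*Step 1: choice of the input.* For $\Gamma=\Gamma_i$ and $z_0$ as in (4.1), put
$$
\tilde z(t)=z_0+\int_0^t\Big(v_0+\sum_jv_j\sigma(\ell_j(\Gamma))\Big)\,dt',\qquad
g(t)=\Delta_\eta(\Gamma)+\sum_ju_j\sigma'(\ell_j(\Gamma))\,\kappa_j\cdot\tilde z .
$$
Then $\|g(t)\|\le C\delta e^S(1+t)$, and
$$
M:=\int_0^\infty\nu\cdot g\,dt=M_{\Gamma_i}(\eta)+M_{\Gamma_i}(\eta[z_0])+I_i .
$$
Here $\eta[z_0]\in\mathcal V$ is the variation with $\ell_j'\equiv\kappa_j\cdot z_0$ and all other components zero. The term $I_i$ does not depend on $z_0$, and $|I_i|\le Ce^S\|\kappa\|$.

Choose $(i,z_0)$ maximizing $|M|$. Subtracting the expressions for $z_0=e_l$ and $z_0=0$, Lemma 3.5 gives $\|\kappa\|\le C|M|$. The expressions for $z_0=0$ give $\|\eta\|\le C|M|+Ce^S\|\kappa\|$. Therefore
$$
|M|\ge ce^{-66S}. \tag{4.5}
$$

*Step 2: departure from the saddle.* Fix a closed disc $B$ centred at $P_*$ whose double meets no kink. Fix $t_1$, independent of $S$, after which every $\Gamma_i$ stays in the concentric disc of half the radius. Put $Q=P-\Gamma$. By (4.4), $Q=O(\rho)$ on $[0,t_1]$.

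Let $t_2$ be the smaller of $S/2$ and the first time after $t_1$ at which $P\in\partial B$. On $[t_1,t_2]$ we have $\dot Q=DF(P_*)Q+O(\rho)$, so the stable component of $Q$ remains $O(\rho)$. On all of $[0,t_2]$ we obtain
$$
\|Q\|\le C\rho e^{144t},\qquad\|z-\tilde z\|\le Ce^S\rho e^{144t}. \tag{4.6}
$$
The argument of the $j$th activation in (4.3) is thus $\ell_j(\Gamma)+\zeta_j$, where
$$
\zeta_j=\nabla\ell_j\cdot Q+\ell_j'(\Gamma)+\kappa_j\cdot\tilde z+O(\rho^2e^{144t}),\qquad \zeta_j=O(\rho e^{144t}).
$$

Consider the remainder
$$
R_j=\sigma(\ell_j(\Gamma)+\zeta_j)-\sigma(\ell_j(\Gamma))-\sigma'(\ell_j(\Gamma))\zeta_j .
$$
It vanishes on $[t_1,t_2]$. On $[0,t_1]$ it is $O(\rho)$ and, by transversality, is supported on a set of measure $O(\rho)$. Hence $\int_0^{t_2}|R_j|\,dt\le C\rho^2$. Now
$$
\dot Q=DF(\Gamma)Q+g+\sum_ju_jR_j+O(\rho^2e^{144t}),
$$
and $\|\nu\|\le Ce^{-144t}$. Integrating the derivative of $\nu\cdot Q$ gives
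$$
\nu(t_2)\cdot Q(t_2)=\int_0^{t_2}\nu\cdot g\,dt+O(S\rho^2).
$$
Since $Q(t_2)$ is bounded, $t_2=S/2$ would imply $|M|\le Ce^{-72S}$, contrary to (4.5). Thus $t_2<S/2$ and $P(t_2)\in\partial B$.

*Step 3: escape.* Since $\|Q(t_2)\|\ge c$, (4.6) shows that $t_2\to\infty$ as $S\to\infty$. Hence $\Gamma(t_2)\to P_*$, and the stable component of $P(t_2)-P_*$ tends to zero. So $P(t_2)$ is within $o(1)$ of one of the two points where the local unstable line meets $\partial B$. By (4.4) and Lemma 3.2, at a time $t_3=t_2+O(1)$ the point $P$ lies in the interior of one of the regions $\Omega_\pm$, and $\bar P(t_3)\le C$.

As long as $P$ stays in this region and $\psi_\pm(P)$ increases, we have $\bar P\le C\psi_\pm(P)$. By (4.4) and Lemma 3.2 it follows that $\frac d{dt}\psi_\pm(P)\ge\psi_\pm(P)$, and that the velocity points strictly inwards at the boundary. Both conditions therefore persist up to time $5S$. Hence $\psi_\pm(P(t))\ge ce^{t-t_3}$, which proves (b). ∎

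### 4.2. The traps

From now on $k$ is large and $S=S_k$. In particular, $S+1<\tau_k<S_{k+1}-1$ and $S_{k+1}\le5S$.

**Lemma 4.3.** *There are a constant $C_0=C_0(d,w)\geq1$ and functions $\varphi_k:\mathbb R^m\to[0,1]$ such that the following hold for large $k$, whenever $\epsilon\le e^{-C_0S}$.*

*(i) The function $\varphi_k$ is $e^{C_0S}$-Lipschitz and is supported in $\{S\le\|\theta\|^2\le e^{C_0S}\}$.*

*(ii) Where $0<\varphi_k<1$, we have $\hat{\mathcal R}^{(N)}+\|\theta\|^2\ge e^{S/2}$.*

*(iii) On some ball of radius $e^{-C_0S}$ we have $\varphi_k\ge\frac12$, $\hat{\mathcal R}^{(N)}\le C$ and $\|\theta\|^2\le C_0S$.*

*The constant $C$ and the threshold for $k$ may also depend on $n$ and a bound for the labels.*

*Proof.* Let $\chi(t)=\min\{1,\max\{t,0\}\}$ and $\delta=e^{-65S}$. In the chart (4.2), define
$$
\varphi_k=\chi(s-S)\,\chi(S_{k+1}-s)\,\chi\Big(2-\frac{2\|(\eta,\kappa)\|}{\delta}\Big)\,\chi\big(2-2e^{-S}\|v\|\big)\prod_j\chi\big(S-|\log r_j|\big).
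$$
This function has compact support in the chart, and we extend it by zero. On the support, $\|\theta\|\le Ce^{3S}$, $r_j\ge e^{-S}$ and $s\ge S$. The coordinate functions therefore have gradients at most $e^{CS}$ there. Also $\|\theta\|^2\ge2r_3\|U_3\|\ge2s$. This proves (i).

For $\theta$ in the support, express $f_\theta$ in the variables $(P,e^{-S}z)$. Its Lipschitz constant and its value at the origin are then $O(S)$. The Euler scheme commutes with this linear change of variables. The usual Euler error bound and Grönwall's lemma give
$$
\|\Phi_\theta^{(N)}(X_i)-\Phi_\theta^{(\infty)}(X_i^*)\|\le\epsilon e^{CS}\le1, \tag{4.7}
$$
provided $C_0$ is large enough.

Suppose $0<\varphi_k<1$. If one of the first two factors is less than one, Lemmas 3.1 and 4.2(a) produce an output of norm at least $ce^{S/2}$. If the third is less than one, Lemma 4.2(b) does so. In these cases (4.7) gives $\hat{\mathcal R}^{(N)}\ge ce^S/n$.

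If the fourth factor is less than one, then some $\|v_j\|\ge ce^S$. We have $\|\theta\|^2\ge2s\|v_j\|$ for $j\geq1$, and $\|\theta\|\ge s\|v_0\|$, so $\|\theta\|^2\ge ce^S$. If a factor in the last product is less than one, then $r_j$ or $\|U_j\|$ is at least $ce^S$. This proves (ii).

Finally, consider the point with $s=\tau_k$, $r_j=\sqrt{\tau_k}$ and $(\eta,\kappa,v)=0$. There $\varphi_k=1$ and $\|\theta\|^2\le C(w)S$. The Neural ODE sends the inputs (4.1) to $(O(\tau_k),0)$ and $(\Gamma_i(\tau_k),z_0)$, which are bounded uniformly in $k$. Now (iii) follows from (4.7), the gradient bound for $\varphi_k$ and Lemma 4.1, after increasing $C_0$. ∎

## 5. Estimates for the Fokker–Planck equation

The semigroup of $\mathcal E$ preserves positivity and mass, and it contracts $L^\infty$. By the spectral theorem, $\mathcal E(\tilde p_t)$ is non-increasing and
$$
2t\,\mathcal E(\tilde p_t)\le2\int_0^t\mathcal E(\tilde p_\tau)\,d\tau\le\|\tilde p_0\|^2_{L^2(\pi)}. \tag{5.1}
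$$
For fixed $H$, Lemma 4.1 shows that $Z$, $Z^{-1}$ and $\|\tilde p_0\|_\infty$ are bounded, uniformly in $N$ and for data in a bounded set. In particular, $\pi\le Ce^{-\beta\gamma H}$.

**Lemma 5.1.** *If $\varphi$ is bounded and Lipschitz and vanishes on the support of $p_0$, then*
$$
\int\varphi\,p_t\,d\theta\le C\sqrt{t\,\mathcal E(\varphi)} .
$$

*Proof.* The left side equals $-\beta^{-1}\int_0^t\int\nabla\varphi\cdot\nabla\tilde p_\tau\,d\pi\,d\tau$. Apply the Cauchy–Schwarz inequality and (5.1). ∎

The next lemma is a form of the Lyapunov criterion of [2].

**Lemma 5.2.** *Let $V\ge c\|\theta\|-C$ be locally Lipschitz, and suppose that $J\theta\cdot\nabla V\ge c\|\theta\|^2-C$ almost everywhere, for some matrix $J$. Then the probability measure proportional to $e^{-V}$ satisfies a Poincaré inequality. Its constant depends only on $c,C,J$ and the oscillation of $V$ on a ball determined by them.*

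*Proof.* For bounded Lipschitz $\varphi$, integration by parts gives
$$
\int\varphi^2(J\theta\cdot\nabla V-\operatorname{tr}J)e^{-V}=2\int\varphi\,J\theta\cdot\nabla\varphi\,e^{-V}.
$$
By Young's inequality, $\int\varphi^2\|\theta\|^2e^{-V}\le C\int(\varphi^2+\|\nabla\varphi\|^2)e^{-V}$. For a sufficiently large ball $B$ centred at the origin, this implies
$$
\int\varphi^2e^{-V}\le C\int_B\varphi^2e^{-V}+C\int\|\nabla\varphi\|^2e^{-V}.
$$
Subtract from $\varphi$ its mean over $B$ and use the Poincaré inequality on $B$. ∎

## 6. Proof of the main results

### 6.1. Proof of Theorem 2.1 and Corollary 2.2

The gradient of $\varphi_k$ vanishes almost everywhere outside $\{0<\varphi_k<1\}$. For large $k$ and $\epsilon\le e^{-C_0S}$, Lemma 4.3 therefore gives
$$
\mathcal E(\varphi_k)\le\exp(CS-ce^{S/2})\le\exp(-2e^{S/3}),\qquad
\int\varphi_k^2\,d\pi\ge2e^{-C_1(1+\beta\gamma)S}, \tag{6.1}
$$
where $C_1=(m+1)C_0$. The support of $\varphi_k$ has $\pi$-measure at most $\frac12$, so $\operatorname{Var}_\pi\varphi_k\ge\frac12\int\varphi_k^2d\pi$. Hence
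$$
\lambda\le\exp(-e^{S/3}). \tag{6.2}
$$

Put $a=1/(15C_0)$. If $\epsilon=0$, let $k\to\infty$. Otherwise take the largest $k$ with $\epsilon\le e^{-C_0S_k}$. Then $5C_0S\ge\log(1/\epsilon)$, and (6.2) gives $\lambda\le\exp(-\epsilon^{-a})$.

For large $t\le\exp(\epsilon^{-a})$, choose $k$ with $3\log\log t\le S\le15\log\log t$. Then $\epsilon\le e^{-C_0S}$ and $t\le\exp(e^{S/3})$. By Lemma 5.1 and (6.1),
$$
\|p_t-\pi\|_1\ge\int\varphi_k\,d\pi-\int\varphi_kp_t\,d\theta
\ge2e^{-C_1(1+\beta\gamma)S}-C\exp(-\tfrac12e^{S/3}).
$$
The right side is at least $e^{-C_1(1+\beta\gamma)S}$, which proves (2.1) with $A=15C_1$.

For the corollary, the event $\max_i\|X_i-X_i^*\|\le(\log t)^{-1/a}$ has probability at least $c(\log t)^{-nd/a}$. On this event the labels are uniformly bounded and (2.1) applies. ∎

### 6.2. Proof of Theorem 2.3

For (a) we may assume that $t$ is large. Let $B$ be the ball $\{\|\theta\|^2\le\frac14\log\log t\}$. By Lemma 4.1, the oscillation of $\beta\mathcal R^{(N)}$ on $B$ is at most $C\sqrt{\log t}$. Let $b_t$ be the mean of $\tilde p_t$ over $B$. The Poincaré inequality on $B$ and (5.1) give
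$$
\int_B(\tilde p_t-b_t)^2d\pi\le Ct^{-1}e^{C\sqrt{\log t}} .
$$
Moreover, $|\tilde p_t-b_t|\le C$, and the Gaussian bound on $\pi$ gives $\pi(B^c)\le C(\log t)^{-\beta\gamma/8}$. Thus
$$
\|p_t-\pi\|_1^2\le\operatorname{Var}_\pi\tilde p_t\le C(\log t)^{-\beta\gamma/8}.
$$

For (b), let $D_s$ multiply $K^{(1)},K^{(2)},b^{(2)}$ by $s$ and $b^{(1)}$ by $s^2$. Then $f_{D_s\theta}=s^2f_\theta$ for $s\geq0$. Scalar autonomous trajectories are monotone. For $0\le s\le1$, the point $\Phi^{(\infty)}_{D_s\theta}(X_i)$ therefore lies between $X_i$ and $\Phi^{(\infty)}_\theta(X_i)$. It follows that
$$
V_0(\theta):=\max_{0\le s\le1}\hat{\mathcal R}^{(\infty)}(D_s\theta)
\quad\text{satisfies}\quad 0\le V_0-\hat{\mathcal R}^{(\infty)}\le\hat{\mathcal R}^{(\infty)}(0).
$$
The function $V_0$ is locally Lipschitz, and $V_0(D_s\theta)$ is non-decreasing in $s$. Lemma 5.2 applies to $V=\beta(V_0+\gamma\|\theta\|^2)$ with $J=\partial_sD_s|_{s=1}$. A bounded perturbation of the potential preserves the Poincaré inequality [8], and (b) follows. ∎

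### 6.3. Proof of Theorem 2.4

For (a), Lemma 4.3(ii) and the lower bound on $H$ give $\mathcal R^{(\infty)}\ge ce^{S/4}$ where $0<\varphi_k<1$. On the ball in Lemma 4.3(iii), $\mathcal R^{(\infty)}\le Ce^{aC_0S}=Ce^{S/15}$. Hence
$$
\lambda\le\exp\big(CS+Ce^{S/15}-ce^{S/4}\big)\longrightarrow0\quad\text{as }k\to\infty.
$$

For (b), Lemma 4.1 gives
$$
\theta\cdot\nabla\mathcal R^{(N)}\ge(4\gamma\|\theta\|^2-C\|\theta\|)e^{2\|\theta\|^2}.
$$
So Lemma 5.2 applies with $J$ the identity, uniformly in $N$.

For (c), the truncated risk differs from $\gamma\|\theta\|^2$ by at most $Ce^{8\Lambda^2}$. The Gaussian Poincaré inequality and [8] give the lower bound.

For the upper bound, take the largest $k$ with $C_0S_k\le\Lambda^2$, so that $\Lambda^2\le5C_0S$, and test with $\varphi_k\circ T_\Lambda$. This function is $Ce^{C_0S}$-Lipschitz and agrees with $\varphi_k$ on $B(0,\Lambda)$. Where its value lies strictly between 0 and 1, we have $\hat{\mathcal R}^{(\infty)}\circ T_\Lambda\ge e^{S/2}-4\Lambda^2$. The Gaussian factor is integrable, and the normalizing constants are bounded above and below uniformly in $\Lambda\geq1$. Thus (6.1) and (6.2) hold for this test function. Since $S/3\ge a\Lambda^2$, the proof is complete. ∎

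### 6.4. Proof of Theorem 2.5

Put $\sigma_h(t)=h\sigma(t/h)$ and $F_h=\sum_ju_j\sigma_h(\ell_j)$, and keep the notation $F$ for the ReLU field. Then $F_h=F$ outside the strips $|\ell_j|<h$, and $\|F_h-F\|_\infty\le Ch$. Orbits and their velocities therefore converge on bounded time intervals as $h\to0$. We fix a small $h$ and go through the construction with $F_h$ in place of $F$.

*Excursions and escape.* On $\{y\ge3\}$, the Jacobians of $F_h$ are convex combinations of those of $F$, so $F_h$ is 12-Lipschitz there. In this half-plane, (3.1) holds for $|x|\ge3/2$ with $\sigma_h$ in place of $\sigma$, and the reflection symmetry holds for $|x|\le3/2$. The orbit through $x=-3/2$, $q=0$ still meets $x=0$ transversally while staying above $y=4.5$. So the proof of Lemma 3.1 applies. The field is unchanged near $P_*$, and Lemma 3.2 persists with $2\psi_\pm$ in place of $2\psi_\pm+1$.

*Rigidity.* By continuity, the stable branches of $F_h$ contain curved arcs in each of the cells (3.2) and (3.3), outside the strips. If $\Delta_\eta$, now defined with $\sigma_h$, is tangent to these branches, we obtain (3.5) from these arcs. The deduction of (3.4) from (3.5) is unchanged. Hence
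$$
\Delta_\eta-c_0F_h=\sum_jc_ju_j\,\omega(\ell_j),\qquad\omega(t)=t\sigma_h'(t)-\sigma_h(t).
$$
The function $\omega$ is supported in $[-h,h]$. It is not identically zero, since $\omega'=t\sigma_h''$. By Lemma 3.3 and continuity, the stable curve traverses strip $j$ away from all other strips, with $\det(F_h,u_j)\neq0$. Tangency forces $c_j=0$ for every $j\ge1$. Thus Lemma 3.5 holds, with $5w+1$ orbits, on the larger space $\mathcal V=\{u_3'\perp u_3\}$.

*Traps.* Use this space in (4.2) and fix $r_j=1/h$. Then $(s,\eta,\kappa,v)$ is a chart of an open subset of $\mathbb R^m$, and (4.3) holds with $\sigma_h$. In the proof of Lemma 4.2, Taylor's formula gives $R_j=O(\rho^2)$ on $[0,t_1]$, and all other steps are the same. In Lemma 4.3 we omit the product over $j$ and centre the ball at $s=\tau_k$, $(\eta,\kappa,v)=0$. Its conclusions hold with $C_0$ depending also on $\sigma$, except that the last bound in (iii) becomes $\|\theta\|\le C_0S$.

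The proof of Theorem 2.4(a) now gives $\lambda=0$ when $H\le Ce^{a\|\theta\|}$ and $a=1/(15C_0)$. For weight decay, the second bound in (6.1) becomes $\int\varphi_k^2d\pi\ge e^{-CS^2}$. Choosing $3\log\log t\le S\le15\log\log t$ as in Section 6.1 gives the stated rate. ∎

## 7. Concluding remarks

The exponential convergence in [1] depends in an essential way on the penalization or the truncation. With weight decay alone, the worst-case rate for ReLU blocks is logarithmic. For $\beta\gamma\ge1$, Theorems 2.1 and 2.3 determine its exponent up to a factor depending only on the architecture. Truncation at radius $\Lambda$ restores a gap, but the relaxation time can be doubly exponential in $\Lambda^2$.

These results concern asymptotic rates for isotropic noise. The traps lie at large weights and have small Gibbs mass, so they do not prevent training from reaching a moderate accuracy quickly. The inputs also depend on the width, and we make no claim about networks that are very wide relative to the sample size.

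We do not know whether $\lambda=0$ on an open set of data. We have not determined the optimal rate for the smooth activations of Theorem 2.5, and we have not treated bounded activations such as $\tanh$.
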